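# A Direct Proof of Aggregator Obliviousness for Private Stream Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main security theorem of Shi, Chan, Rieffel, Chow and Song (NDSS 2011). It states that their aggregation scheme is aggregator oblivious in the encrypt-once model, assuming Decisional Diffie-Hellman (DDH) and a random oracle. We prove this theorem, with adaptive compromises, from one telescoping sum and one reduction to DDH. The sum moves the difference between the two challenge plaintexts, one coordinate at a time, onto a single party. The reduction shows that each move is hidden, just as an ElGamal plaintext is hidden. For $n$ participants it loses a factor of essentially $n^2$, regardless of the number of queries. We also give a short proof of the privacy and error guarantees of their noise procedure.

## 1 Introduction

In Private Stream Aggregation (PSA), each of $n$ participants sends one ciphertext per time period, and an untrusted aggregator recovers the sum of the plaintexts. Shi *et al.* [8] introduced this notion and gave a very simple scheme: participant $k$ encrypts $m$ at time $t$ as $g^mH(t)^{s_k}$, where the keys of all parties add up to zero.

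The security proof is much more involved than the scheme. It modifies the encryption queries, passes to a real-or-random game, and distinguishes two kinds of adversary. It then guesses the challenge time and reduces to an intermediate game. A hybrid argument and a second reduction relate that game to DDH. This paper shows that one can go straight from the security definition to DDH.

### 1.1 Contributions

**A proof with one reduction.** We reprove Theorem 1 of [8] for the same scheme, in the same encrypt-once game, under DDH in the random oracle model. The proof (Appendix A) invokes no outside result. It has no intermediate problem, no real-or-random game and no guess of the challenge time. It treats compromised and uncompromised aggregators together. The loss falls from order at least $n^3q_H$, where $q_H$ counts hash queries, to $n^2p/(p-1)$, where $p$ is the group order.

**A shorter noise analysis.** The other principal result of [8], its Theorem 2, concerns distributed differential privacy. We reprove it with error constant $8/3$ in place of $4$. We drop its hypothesis $\Delta\ge\epsilon/3$ and keep its other hypotheses.

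## 2 Related Work

**Other constructions.** Joye and Libert [5] and Benhamouda, Joye and Libert [1] obtain tighter reductions by changing the scheme. Waldner *et al.* [12] build PSA from labeled secret sharing. We recall that [1] also shows a quadratic loss to be unavoidable for black-box, non-rewinding reductions for the scheme of [8].

**Techniques we borrow.** Hiding an unknown exponent in two guessed keys, with opposite signs, comes from Lemma 2 of [8]. Our hash simulation is the random self-reduction of DDH due to Stadler [9] and to Naor and Reingold [7]. It underlies the pseudorandom function $H(t)^x$ of Naor, Pinkas and Reingold [6]. The masking step is the usual security argument for ElGamal [10]. Hybrids over plaintexts are also standard. What we add is their arrangement around a *pivot* (Section 5.1), which removes the other layers of the proof.

**Most closely related work.** Valovich and Aldà [11] prove security for PSA built from key-homomorphic weak pseudorandom functions. They use three lemmas: one passes to a real-or-random game, one removes the plaintexts, and one carries out a hybrid argument. Their loss is cubic and their compromises are non-adaptive. For adaptive security they refer back to the proof in [8].

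Ernst and Koch [3] analyze the construction from key-homomorphic pseudorandom functions in the standard model. As we recall it, their proof handles adaptive compromises by guessing honest parties, and passes through games in which the challenge pads become random shares. We never replace the vector of pads, so we need neither to describe its ideal distribution nor to switch back from it.

We have not rechecked the two recollections above against the full texts of [1] and [3]. No proof below depends on them.

## 3 Problem Definition and Overview

The *parties* are the aggregator, numbered $0$, and the participants $[n]=\{1,\dots,n\}$. Here $n$ is polynomial in the security parameter. Let $\mathbb G$ be a group of prime order $p$, and let $H:\mathbb Z\to\mathbb G$ be a random oracle. Vectors are indexed by the parties, and $\mathbf e_k$ is the $k$-th unit vector. The scheme of [8] is as follows.

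- **Setup.** Publish a random generator $g$. Draw $\mathbf s$ uniformly from $\mathcal Z:=\{\mathbf s\in\mathbb Z_p^{n+1}:\sum_k s_k=0\}$ and give $s_k$ to party $k$.
- **NoisyEnc.** At time $t$, participant $k$ with data $x_k$ and noise $r_k$ sets $m=x_k+r_k \bmod p$ and sends $g^mH(t)^{s_k}$.
- **AggrDec.** Multiply the $n$ ciphertexts together with $H(t)^{s_0}$, and take the discrete logarithm to base $g$. This is efficient when the sum lies in a known small range.

For an algorithm $\mathcal B$, a random generator $g$ and uniform $x,y,z\in\mathbb Z_p$, put
$$\mathsf{Adv}^{\rm DDH}(\mathcal B):=\big|\Pr[\mathcal B(g,g^x,g^y,g^{xy})=1]-\Pr[\mathcal B(g,g^x,g^y,g^z)=1]\big|.$$
The DDH assumption says that this is negligible for every probabilistic polynomial-time (PPT) $\mathcal B$.

## 4 Formal Privacy Notions

### 4.1 Aggregator Oblivious

A ciphertext depends on data and noise only through their sum, so we let the adversary $\mathcal A$ submit that sum directly. The challenger runs Setup, flips a bit $b$ and hands $g$ to $\mathcal A$. The adversary may query $H$ and make the following queries, adaptively and in any order.

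- **Encrypt**$(k,t,m)$, for $k\in[n]$, returns $g^mH(t)^{s_k}$.
- **Compromise**$(k)$, for $0\le k\le n$, returns $s_k$.
- **Challenge**$(U,t^*,\mathbf m^0,\mathbf m^1)$ may be asked once. Here $U\subseteq[n]$, and the two plaintext vectors are zero outside $U$. It returns $g^{m^b_k}H(t^*)^{s_k}$ for every $k\in U$.

Finally $\mathcal A$ outputs a bit. Write $\mathbf d:=\mathbf m^1-\mathbf m^0$. A party is *exposed* if it has been compromised or has been the subject of an Encrypt query for time $t^*$. A run is *legal* if two conditions hold at its end:

1. No member of $U$ is exposed.
2. If all parties outside $U$, including the aggregator, are exposed, then $\sum_k d_k=0$.

The first condition combines the ban on compromising $U$ with the encrypt-once rule. The second is condition (1) of [8].

**Definition 1** (Encrypt-once security [8])**.** *Let $\mathsf{Adv}^{\rm AO}(\mathcal A):=\Pr[\text{the run is legal and }\mathcal A\text{ outputs }b]-\frac12$. The scheme is aggregator oblivious in the encrypt-once model if this is at most negligible for every PPT $\mathcal A$.*

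### 4.2 Distributed Differential Privacy

Write $\mathsf{sum}(\widehat{\mathbf x}):=\sum_{k\in[n]}(x_k+r_k)\bmod p$. For $K\subseteq[n]$, let $\mathbf r_K$ be the noise of the participants in $K$.

**Definition 2** (DD-privacy [8])**.** *A noise procedure is $(\epsilon,\delta)$-DD-private for $\mathsf{sum}$, with honest fraction $\gamma$, if*
$$\Pr[\mathsf{sum}(\widehat{\mathbf x})\in S\mid\mathbf r_K]\le e^\epsilon\Pr[\mathsf{sum}(\widehat{\mathbf y})\in S\mid\mathbf r_K]+\delta$$
*for all data vectors $\mathbf x,\mathbf y$ differing in one coordinate, all $S\subseteq\mathbb Z_p$, and all $K$ with $n-|K|\ge\gamma n$.*

## 5 Achieving Aggregator Oblivious Security

### 5.1 Intuition

Suppose that parties $i$ and $j$ are never exposed. Their keys can be written as $a_i+x$ and $a_j-x$ for a secret $x$. Their ciphertexts then carry the factors $H(t^*)^x$ and $H(t^*)^{-x}$. Under DDH this mask looks random, so we can add any amount to plaintext $i$ and subtract it from plaintext $j$ without being noticed.

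Now fix $j$ and make this transfer for each $i\in U$, with amount $d_i$. This turns $\mathbf m^0$ into $\mathbf m^1$, except for an error of $-\sum_k d_k$ at coordinate $j$. The error is harmless if it is zero or if $j$ has no challenge ciphertext.

**Definition 3** (Pivot)**.** *A party $j$ is a pivot of a run if it is unexposed at the end, and $j\notin U$ or $\sum_k d_k=0$.*

Every legal run with $U\ne\emptyset$ has a pivot. Indeed, any unexposed party outside $U$ is one. If there is no such party, then $\sum_k d_k=0$, and any member of $U$ is one.

The pivots may depend on queries made after the challenge. We deal with this by classifying runs according to their least pivot.

### 5.2 Main Theorem

**Theorem 1.** *Model $H$ as a random oracle. For every adversary $\mathcal A$ in the encrypt-once game there is an algorithm $\mathcal B$ with*
$$\mathsf{Adv}^{\rm AO}(\mathcal A)\le n^2\,\frac{p}{p-1}\,\mathsf{Adv}^{\rm DDH}(\mathcal B).$$
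*It runs $\mathcal A$ once and performs $O(n+q)$ exponentiations, where $q$ is the total number of queries. Hence, if DDH is hard in $\mathbb G$, the scheme is aggregator oblivious in the encrypt-once model.*

The proof is in Appendix A.

## 6 Achieving Distributed Differential Privacy

For $\alpha>1$, the distribution $\mathsf{Geom}(\alpha)$ gives mass $\frac{\alpha-1}{\alpha+1}\alpha^{-|k|}$ to each integer $k$. Put $\alpha:=e^{\epsilon/\Delta}$ and $\beta:=\frac1{\gamma n}\log\frac1\delta$. In the procedure of [8], each participant independently draws $r_k$ from $\mathsf{Geom}(\alpha)$ with probability $\beta$, and otherwise sets $r_k=0$.

**Theorem 2.** *Let $\epsilon,\Delta>0$, $0<\delta<1$ and $\frac1n\log\frac1\delta\le\gamma\le1$. Suppose each participant's data lies in an interval of width $\Delta$ in $\mathbb Z_p$. Then the procedure is $(\epsilon,\delta)$-DD-private for $\mathsf{sum}$, with honest fraction $\gamma$.*

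*If all participants follow the procedure, $0<\eta<1$ and $\log\frac2\eta\le\frac1\gamma\log\frac1\delta$, then with probability at least $1-\eta$,*
$$\Big|\sum_k r_k\Big|\le\frac{8\Delta}{3\epsilon}\sqrt{\frac1\gamma\log\frac1\delta\log\frac2\eta}.$$
*The same bound then holds for the distance in $\mathbb Z_p$ between the true and noisy sums.*

*Proof of privacy.* This is the argument of [8]. Fix $\mathbf r_K$ and condition on which honest participants draw from $\mathsf{Geom}(\alpha)$. The probability that none does is at most $(1-\beta)^{\gamma n}\le\delta$. Otherwise, fix all the noise except the first honest draw $G$.

The two noisy sums are now $z+G$ and $z+G+\sigma$ modulo $p$, for fixed integers $z,\sigma$ with $|\sigma|\le\Delta$. For every integer $k$ we have $\Pr[G=k]\le e^\epsilon\Pr[G=k-\sigma]$. Sum this over all $k$ with $(z+k)\bmod p\in S$, and average over the conditioning. □

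The error bound is proved in Appendix B.

## 7 Extensions and Variants

**Key-homomorphic pseudorandom functions.** Let $\Phi$ be a pseudorandom function whose keys and values lie in finite abelian groups, with uniform keys. Suppose that $\Phi_{s+s'}(t)=\Phi_s(t)\Phi_{s'}(t)$ holds exactly. As in [3], use $\Phi_{s_k}(t)$ as the pad, with plaintexts in the value group.

Appendix A applies with $\Phi_{a_k}(t)$ in place of $H(t)^{a_k}$, and with $\mathcal B$'s own oracle in place of $F$. Its two cases become $F=\Phi_x$ and $F$ a random function. This gives encrypt-once security with loss $n^2$ and no random oracle.

**Products.** The proof uses plaintexts only through the group operation. It therefore also covers the product variant of [8], in which an element of $\mathbb G$ replaces $g^m$.

## 8 Open Research Challenges

**Several challenges.** Like [8], we allow one Challenge query. With several challenge times, a single party need not be a pivot for all of them. It would be interesting to find an equally short argument for that setting whose loss does not depend on the number of challenges.

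## A Proof of Aggregator Oblivious Security

**The telescoping sum.** Let $E_j$ be the event that the run is legal, $U\neq\emptyset$, the least pivot is $j$, and $\mathcal A$ outputs $1$. Every legal run with $U\ne\emptyset$ has exactly one least pivot. Runs with an empty challenge, or with none, do not depend on $b$. Therefore
$$2\,\mathsf{Adv}^{\rm AO}(\mathcal A)\le\Pr[\text{legal, output }1\mid b=1]-\Pr[\text{legal, output }1\mid b=0]=\sum_{j=0}^n\big(\Pr[E_j\mid b=1]-\Pr[E_j\mid b=0]\big).$$

For $0\le i,j\le n$, let $\mathsf{Game}_{j,i}$ be the security game in which the challenge encrypts the $U$-coordinates of
$$\mathbf w^{j,i}:=\mathbf m^0+\sum_{\ell=1}^{i}d_\ell(\mathbf e_\ell-\mathbf e_j).$$
Legality and pivots still refer to the submitted vectors $\mathbf m^0,\mathbf m^1$. Let $P_{j,i}$ be the probability of $E_j$ in this game.

Clearly $P_{j,0}=\Pr[E_j\mid b=0]$. Also, $\mathbf w^{j,n}=\mathbf m^1-(\sum_k d_k)\mathbf e_j$ agrees with $\mathbf m^1$ on $U$ for every Challenge query that allows $j$ to be a pivot. So $P_{j,n}=\Pr[E_j\mid b=1]$, and
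$$2\,\mathsf{Adv}^{\rm AO}(\mathcal A)\le\sum_{(i,j)}(P_{j,i}-P_{j,i-1}).\tag{1}$$
The sum is over the $n^2$ pairs with $i\in[n]$ and $j\in\{0,\dots,n\}\setminus\{i\}$, since the terms with $i=j$ vanish.

**The reduction.** On input $(g,X=g^x,Y=g^y,T)$, the algorithm $\mathcal B$ chooses uniformly one of these pairs $(i,j)$, a bit $c$, and a vector $\mathbf a\in\mathcal Z$. It sets $\mathbf v:=\mathbf e_i-\mathbf e_j$. When a time $t$ first occurs in any query, it draws fresh $u,u'\in\mathbb Z_p$ and defines
$$H(t):=g^uY^{u'},\qquad F(t):=X^uT^{u'}.$$
It runs $\mathcal A$ on $g$, answers hash queries with $H$, and answers the other queries as follows.

- **Compromise**$(k)$: return $a_k$.
- **Encrypt**$(k,t,m)$: return $g^mH(t)^{a_k}F(t)^{v_k}$.
- **Challenge**: for each $k\in U$, return $g^{w^{j,i-1}_k}H(t^*)^{a_k}\big(F(t^*)\,g^{c\,d_i}\big)^{v_k}$.

Let $o=1$ if $E_j$ occurs and $i\in U$, and let $o=0$ otherwise. Note that $o=1$ requires both $i$ and $j$ to be unexposed. Accordingly, as soon as a query makes either of them exposed, $\mathcal B$ stops the run without answering and sets $o=0$. This includes a Challenge query whose $t^*$ was used in an earlier Encrypt query for $i$ or $j$. Finally, $\mathcal B$ outputs $1$ exactly when $o=c$.

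**If $T=g^{xy}$.** Fix $(i,j)$. The values $H(t)$ are independent and uniform, and $F(t)=H(t)^x$. Thus $\mathcal B$ answers according to the key vector $\mathbf s=\mathbf a+x\mathbf v$, which is uniform in $\mathcal Z$ and independent of $H$. Its challenge encrypts
$$\mathbf w^{j,i-1}+c\,d_i\mathbf v=\mathbf w^{j,i-1+c}.$$
So $\Pr[o=1\mid c]$ is the probability of "$E_j$ and $i\in U$" in $\mathsf{Game}_{j,i-1+c}$. On runs with $i\notin U$ we have $d_i=0$, and the two games coincide. Hence
$$\Pr[o=1\mid c=1]-\Pr[o=1\mid c=0]=P_{j,i}-P_{j,i-1}.$$
Averaging over $(i,j)$ and applying (1) gives $\Pr[o=c]\ge\frac12+\mathsf{Adv}^{\rm AO}(\mathcal A)/n^2$.

**If $T=g^z$ with $z\ne xy$.** The map $(u,u')\mapsto(u+yu',\,xu+zu')$ is invertible, so all values $H(t)$ and $F(t)$ are independent and uniform. By the stopping rule, a run in which the challenge is answered uses $F(t^*)$ in no other answer, earlier or later. The bit $c$ enters the run only through $F(t^*)g^{c\,d_i}$, which is therefore uniform for either value of $c$. So $o$ is independent of $c$, and $\Pr[o=c]=\frac12$.

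A uniform $T$ differs from $g^{xy}$ with probability $1-1/p$, whatever $x$ and $y$ are. Hence
$$\mathsf{Adv}^{\rm DDH}(\mathcal B)\ge\Big(1-\frac1p\Big)\frac{\mathsf{Adv}^{\rm AO}(\mathcal A)}{n^2}.\qquad\square$$

## B Proof of Utility

We bound the moment generating function of $G\sim\mathsf{Geom}(\alpha)$ by that of a Laplace variable. We then follow the standard Chernoff argument for Laplace sums [2, 4].

Let $\theta:=\epsilon/\Delta$ and $0\le u\le\frac12$. Comparing power series gives $\cosh(u\theta)-1\le u^2(\cosh\theta-1)$. Summing two geometric series, we obtain
$$E[e^{u\theta G}]=\frac{\cosh\theta-1}{\cosh\theta-\cosh(u\theta)}\le\frac1{1-u^2}\le1+\frac43u^2.$$
Consequently $E[e^{u\theta r_k}]\le1+\frac43\beta u^2\le\exp(\frac43\beta u^2)$.

Put $\mu:=n\beta=\frac1\gamma\log\frac1\delta$ and $L:=\log\frac2\eta\le\mu$, and take $u:=\frac12\sqrt{L/\mu}$. By independence and Markov's inequality,
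$$\Pr\Big[\theta\sum_kr_k>\tfrac83\sqrt{\mu L}\Big]\le\exp\Big(\tfrac43\mu u^2-\tfrac83u\sqrt{\mu L}\Big)=e^{-L}=\frac\eta2.$$
The lower tail is the same by symmetry, which completes the proof of Theorem 2. □

Theorem 3 of [8] also states the bound $4\sqrt{\mu L}\,\sqrt\alpha/(\alpha-1)=2\sqrt{\mu L}/\sinh(\theta/2)$, under the hypothesis $\theta\le3$. It follows from ours, since $\sinh(\theta/2)\le\frac34\theta$ in that range.
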